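# Learning Rules to Estimate *A Posteriori* Probabilities in Multilayer Networks: A Converse to Backpropagation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cost functions that lead to *a posteriori* class probabilities are known. This paper solves the corresponding problem for learning rules, which need not derive from any cost. We require that, for every input density, the estimates at which a rule comes to rest be within a fixed factor of the best ones available to nearby weights. We prove that this happens iff the rule multiplies the output error by a matrix with positive definite symmetric part, backpropagates the result exactly, and applies an invertible matrix that does not depend on the sample. The worst-case factor is also determined. The result holds for sigmoidal perceptrons of any depth, at almost all weights, provided that an $L$-class network has at least $2L$ inputs and $L$ units per hidden layer. It also holds for a wide family of analytic binary classifiers. Finally, we show that multiclass feedback alignment fails the requirement, and that no rule independent of the activation function meets it in the presence of hidden layers.**

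***Index Terms*—Backpropagation, learning rules, neural networks, probability estimation, projective geometry.**

## I. Introduction

THE word "rule" descends from the Latin "regula," a straightedge. In neural networks it has come to mean any recipe for changing the weights after a sample is seen, and such recipes appear to leave the designer a great deal of freedom. We will see that a rule for estimating probabilities has very little, and that the reason lies in the geometry of straight lines.

The usual way to obtain a rule is to choose a cost function and differentiate it. The admissible costs were characterized by Savage [2], by Miller *et al.* [3] for single-output networks, and by Cid-Sueiro *et al.* [1] for multiclass networks. The latter called them strict sense Bayesian (SSB). They stressed that these costs need no model of the input density, and that an insufficient network still yields the estimates nearest to the true probabilities. They also found a single-layer rule that works without knowledge of the activation function, and left open the search for such rules in universal classifiers.

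With hidden layers, differentiation means backpropagation [4]. It needs the exact slopes and the transposed weights, which analog devices and biological neurons may lack. Many substitutes have therefore been proposed, such as feedback alignment [5], [6].

Negative results are known for particular families of nongradient rules. Sethares [7] showed that linear adaptive filters with a nonlinearity on the data can be destabilized by a suitable input. Kolter [8] showed that temporal-difference equilibria can be arbitrarily poor under a change of sampling distribution. Other work addresses the optimality of backpropagation, in terms of the information it delivers per operation [9] or of its error as a gradient estimator [10]. There, the gradient is assumed to be the quantity to compute. In statistics, Dimitriadis *et al.* [11] characterize the costs that give consistent estimators, and discuss sufficient conditions for estimating equations.

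To our knowledge, no published result determines, among all rules for a given multilayer network, those that estimate probabilities reliably. We give a necessary and sufficient condition here. The rule is assumed only to be continuous in the input and to leave correct weights in place on average. The analysis concerns the worst case over input densities and is local in the weights, since even gradient rules have no global guarantee in these networks.

Section II formulates the problem and Section III gives the characterization. Section IV identifies networks to which it applies. Section V treats feedback alignment and the question left open in [1]. Sections VI and VII contain the discussion and the conclusions. The longer proofs are in the appendixes.

## II. Problem Formulation

An observation $x$, in an open set $X\subset\mathbb R^N$, belongs to one of $L$ classes. Let $m=L-1$. We drop the last component of every probability vector, so the target $d$ is a unit coordinate vector of $\mathbb R^m$ or zero. The vector of *a posteriori* probabilities is $p(x)=E\{d|x\}$.

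The network output $y(x,w)$ is twice continuously differentiable and assigns positive probability to all $L$ classes. We fix a weight vector $w\in\mathbb R^n$, write $y=y(\cdot,w)$, and assume that the $m\times n$ matrix $J(x)=\partial y(x,w)/\partial w$ has rank $m$ for all $x$.

A learning rule is an iteration

$$w(k+1)=w(k)+\rho\,R(x,d,w(k)) \tag{1}$$

with $R$ continuous in $x$. We consider only rules whose mean update vanishes, for every input density, when $p=y$. Any function of the $L$ possible targets is affine in $d$, so this means that

$$R(x,d,w)=U(x)\,(d-y(x)) \tag{2}$$

for some continuous $n\times m$ matrix $U(x)$, which is otherwise arbitrary.

Throughout, densities are smooth and compactly supported in $X$. The vector $w$ is an *equilibrium* for the density $f$ and the probabilities $p$ if

$$\int U(x)\,(p(x)-y(x))\,f(x)\,dx=0. \tag{3}$$

According to [1, Th. 1], an SSB cost has the form $\psi(y)+\nabla\psi(y)^T(d-y)$, with $\psi$ strictly concave. Its gradient rule is

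$$U(x)=J(x)^TH(y(x)),\qquad H=-\nabla^2\psi. \tag{4}$$

Minimizing such a cost gives the estimates nearest to $p$ in the associated divergence [1, Sec. V-B]. We ask much less of a general rule: its equilibria should be nearest up to a constant factor, and only when the network is almost sufficient. Let $\|e\|_f^2=\int|e|^2f\,dx$, and define the *excess factor*

$$\Gamma(f)=\lim_{\delta\to0}\ \sup_{p,\,w'}\ \frac{\|p-y(\cdot,w)\|_f}{\|p-y(\cdot,w')\|_f}. \tag{5}$$

The supremum runs over $|w'-w|\le\delta$ and over all $p$ that satisfy (3), $|p-y|\le\delta$, and $\|p-y\|_f>0$. For an open set $Y$ with compact closure in $X$, let $\Gamma_Y$ be the supremum of $\Gamma(f)$ over the densities supported in $Y$.

*Definition 1:* A learning rule is *SSB* at $w$ if $\Gamma_Y<\infty$ for every such $Y$.

The quadratic divergence in (5) is only a convenience. Any SSB divergence with continuous positive definite $H$ is locally comparable to it and selects the same rules. Moreover, Definition 1 depends only on (3). It is unaffected by step sizes, momentum, or any preconditioning that preserves the equilibria.

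We will use the functions

$$v_\xi(x)=J(x)\xi,\qquad u_\eta(x)=U(x)^T\eta,\qquad \xi,\eta\in\mathbb R^n, \tag{6}$$

which form linear spaces $\mathcal V$ and $\mathcal U$. The first contains the first-order changes that the network can make to its output. The second contains the functions against which the rule tests the error.

## III. General SSB Learning Rules

### A. Characterization

We need a condition on the network, which will be verified in Section IV. Let $\Pi\subset\mathbb R^n$ be a plane through the origin, with basis $\xi_0,\xi_1$. A point $x$ is a *regular base point* of $\Pi$ if the map $(v_{\xi_0},v_{\xi_1}):X\to\mathbb R^{2m}$ vanishes at $x$ and its derivative there has rank $2m$.

*Definition 2—Rigid Network:* The network is *rigid* at $w$ if, for any nonempty open sets $O,O'\subset X$, some plane $\Pi$ has regular base points $x_1,\dots,x_k\in O\cup O'$ such that:

1) $\bigcap_i\ker J(x_i)=\Pi$;
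2) $x_1\in O$, $x_2\in O'$, and $\xi\mapsto(J(x_1)\xi,J(x_2)\xi)$ maps onto $\mathbb R^{2m}$.

Our main result is the following.

*Theorem 1:* Let the network be rigid at $w$. A learning rule is SSB at $w$ iff

$$U(x)=P\,J(x)^TM(x),\qquad x\in X, \tag{7}$$

where $P$ is an invertible $n\times n$ matrix that does not depend on $x$, and $M(x)$ is a continuous $m\times m$ matrix with $M(x)+M(x)^T$ positive definite. In that case, with $\|\cdot\|$ the spectral norm,

$$\Gamma_Y=\frac1{\sqrt{1-\theta_Y^2}},\qquad \theta_Y=\inf_{t\in\mathbb R}\ \sup_{x\in Y}\|I-tM(x)\|. \tag{8}$$

*Proof:* See Appendix A. ■

Multiplication by $J(x)^T$ is exactly what backpropagation computes. A rule may weight the error before this step and precondition the update after it. Any departure from (7), however small, makes the worst-case excess factor infinite.

Rigidity passes to open subsets of $X$. The theorem therefore also applies to rules with signs or thresholds, on any open set where they are continuous.

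### B. Finite Training Sets

The factorization in (7) follows from a weaker property than Definition 1.

*Definition 3—Stalling:* A rule *stalls* at $w$ if there are inputs $x_1,\dots,x_k$, numbers $t_i>0$, and a vector $\xi$ such that

$$\sum_i t_i\,U(x_i)J(x_i)\,\xi=0,\qquad J(x_i)\xi\ne0\ \text{ for some } i. \tag{9}$$

To interpret (9), suppose that $p=y$, that the inputs $x_i$ are drawn with probabilities $t_i$, and that (2) holds at nearby weights with $U$ continuous in them. The weight error $\epsilon\xi$ then produces an output error of order $\epsilon$ on the training set, but a mean correction of only $o(\epsilon)$. A rule that removes small output errors at an exponential rate on every training set cannot stall.

*Theorem 2:* If the network is rigid at $w$ and the rule does not stall at $w$, then (7) holds with $P$ invertible and $M(x)$ continuous and invertible.

*Proof:* See Appendix B. ■

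The proof associates to a function in $\mathcal V$ a function in $\mathcal U$ that vanishes at its regular zeros. This correspondence takes projective lines to lines, and a theorem of Shiffman [12] then makes it linear. Kollár *et al.* [14] use a related strategy to recover linear structure from zero sets in algebraic geometry.

## IV. Rigid Networks

### A. Single-Output Binary Classifiers

With two classes the architecture is largely irrelevant.

*Proposition 1:* Let $L=2$ and $n\ge4$. Let $X$ be connected and $J$ real analytic in $x$. Suppose that the vectors $J(x)$ span $\mathbb R^n$, and that at some point $J$ and its first partial derivatives in $x$ span a space of dimension at least three. Then the network is rigid.

*Proof:* Choose $x_1$ at which $J$ and two of its partial derivatives are independent. Complete them to a basis with $J(x_2),\dots,J(x_{n-2})$. The determinant of this basis is a nonzero analytic function on the connected set $X^{n-2}$. So is the product of the $n-2$ determinants obtained by letting each $x_i$ play the role of $x_1$.

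This product is nonzero somewhere in $O\times(O')^{n-3}$. There, the vectors $J(x_i)$ are independent, so their common kernel $\Pi$ is a plane and condition 2) holds. Also, no nonzero vector of $\Pi$ is annihilated by all the partial derivatives of $J$ at any one $x_i$. Hence each $x_i$ is a regular base point. ■

### B. Multioutput Multilayer Networks

Consider a perceptron with $K\ge1$ hidden layers, all of whose weights and biases are trained:

$$z^0=x,\qquad a^\ell=W_\ell z^{\ell-1}+b_\ell,\qquad z^\ell=\tanh a^\ell\quad(1\le\ell\le K), \tag{10}$$

$$o=W_{K+1}z^K+b_{K+1}\in\mathbb R^m,\qquad y_i=\frac{\exp(o_i)}{1+\sum_{j=1}^m\exp(o_j)}. \tag{11}$$

Logistic hidden units differ from these by an invertible linear change of the weights.

*Theorem 3:* Let $N\ge2L$, and let every hidden layer have at least $L$ units. Suppose that:

1) the rows of each of $W_1,\dots,W_K$ are linearly independent over the rationals;
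2) no column of $W_2,\dots,W_{K+1}$ is zero;
3) any $m$ columns of the product $W_{K+1}\cdots W_2$ are linearly independent.

Then the network is rigid at $w$, for any nonempty open $X\subset\mathbb R^N$.

*Proof:* See Appendix C. ■

The three conditions exclude only countably many proper algebraic sets, so they hold for almost every $w$. There is no upper bound on the depth or on the widths.

## V. Rules Without Exact Backpropagation

Let $J_o=\partial o/\partial w$. Then $J=SJ_o$, where $S=\operatorname{diag}(y)-yy^T$ is positive definite. Backpropagation of the cross entropy is the rule $U=J_o^T$. We denote the columns of $W_{K+1}$ by $\alpha_1,\dots,\alpha_r$.

### A. Feedback Alignment

Substitutes for backpropagation commonly keep the delta rule in the output layer:

$$\Delta W_{K+1}=\rho\,(d-y)(z^K)^T,\qquad \Delta b_{K+1}=\rho\,(d-y). \tag{12}$$

Feedback alignment [5] and direct feedback alignment [6] do so. Both update the bias of unit $j$ in the last hidden layer by $\rho\,(1-(z_j^K)^2)\,\beta_j^T(d-y)$, where a fixed vector $\beta_j$ replaces $\alpha_j$.

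*Theorem 4:* Under the conditions of Theorem 3, a rule that uses (12) and does not stall has the form $U=PJ_o^TM_0$, with $P$ and $M_0$ constant and invertible. In particular, if $L\ge3$ and $r\ge L+1$, both forms of feedback alignment stall, and are not SSB, for almost every choice of $\beta_1,\dots,\beta_r$.

*Proof:* See Appendix D. ■

### B. Rules Independent of the Activation Function

For a single unit $y=h(w^Tx)$, the delta rule is the gradient rule of an SSB cost for every $h$ with $h'>0$ [1, Prop. 2]. In (7), the slope is absorbed by $M=1/h'$. Hidden units have more slopes than $M$ can absorb.

Call a rule *activation independent* if $U(x)$ is a fixed continuous function of the weights and of the signals $x$, $a^\ell$, $z^\ell$, and $o$ of the forward pass. Such a rule need not be local.

*Theorem 5:* Assume the conditions of Theorem 3, and that any $m$ columns of $W_{K+1}$ are independent. For every activation-independent rule there is a smooth $h$ with $h'>0$, as close to $\tanh$ as desired in the uniform norm, such that the rule stalls, and is not SSB, when $h$ replaces $\tanh$ in (10).

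*Proof:* Since $r>m$, there is a relation $\sum_j\gamma_j\alpha_j=0$ with every $\gamma_j\ne0$. By Lemma 2 in Appendix C, the analytic functions $a_j^K$ are nonconstant and pairwise distinct. We can therefore choose $k>n/m$ inputs $x_i$ such that all the numbers $a_j^K(x_i)$ are different.

Since $km>n$, there are vectors $e_i\in\mathbb R^m$, not all zero, with $\sum_iU(x_i)e_i=0$. Choose numbers $c_{ij}$ such that

$$S(x_i)\sum_j\gamma_jc_{ij}\alpha_j=e_i,$$

and $\epsilon>0$ such that all $1+\epsilon c_{ij}$ are positive.

Modify $\tanh$ on small disjoint intervals to obtain a smooth $h$ with $h'>0$ and $h'(a_j^K(x_i))=1+\epsilon c_{ij}$, keeping its values at all the numbers $a_j^\ell(x_i)$. The forward signals at the $x_i$ do not change, so neither do $U(x_i)$ and $S(x_i)$.

Let $\xi$ move the biases $b_K$ in the direction $\gamma$. In the new network $J(x_i)\xi=\epsilon e_i$, so (9) holds with $t_i=1$. By Lemma 1 in Appendix A, a rule that stalls is not SSB. ■

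This gives a negative answer to the question in [1, Sec. VI-B], for rules of the form (1) in perceptrons whose hidden layers are trained.

## VI. Discussion

Three ways of tuning a learning rule are discussed in [1, Sec. VII]: choosing the cost, selecting samples, and varying the step. With two classes, $M(x)$ is a positive number, which is precisely a sample-dependent step. Theorem 1 shows that, together with preconditioning, these exhaust the possibilities.

With more classes, the symmetric part of $M(x)$ is the curvature of an SSB cost that may change from sample to sample. Its antisymmetric part is the only further freedom. Both $P$ and $M$ may depend on $w$, so (7) does not assert that one cost decreases along the whole trajectory.

Equation (8) gives the price of these choices. If $M$ is symmetric, and the infimum and supremum of its eigenvalues over $Y$ are $a$ and $b$, then $\Gamma_Y=(a+b)/(2\sqrt{ab})$. Emphasizing the decision border a hundredfold relative to the quadratic cost, for example, raises the worst-case factor from 1 to 5.05.

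Some hypothesis on the network is needed. Take a logistic unit with one scalar input and a bias, and let $U=(1,\varphi(x))^T$ with $\varphi'$ continuous and positive. On an interval $[a,b]$, the ratio of $\varphi(x)-\varphi(c)$ to $x-c$ lies between $\min\varphi'$ and $\max\varphi'$ whenever $c\in[a,b]$. An affine function with no zero there is, up to sign, a positive combination of $x-a$ and $b-x$. Thus each $v\in\mathcal V$ has some $u\in\mathcal U$ with $u/v$ between two fixed positive constants, and the rule is SSB by (13) below. Yet (7) holds only if $\varphi$ is a ratio of affine functions.

The scope of the results should be kept in mind. A rule that is not SSB may work well on typical data, and we do not claim that its poor equilibria are attracting. Multiclass single-layer networks, piecewise linear activations, and rules that learn an internal model of the network are not covered. It would also be useful to know how fast the excess factor of an approximate rule grows when densities may differ from a reference density only by a bounded ratio.

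## VII. Conclusions

In sigmoidal multilayer networks, the learning rules that estimate *a posteriori* probabilities with a bounded excess factor are exactly the weighted and preconditioned forms of backpropagation. The gradient was not assumed. It is forced by the requirement that the rule be reliable under every input density. We have obtained the exact worst-case factor of each such rule, and have shown that the activation independence of the delta rule is lost when hidden layers are trained.

## Appendix A
## Proof of Theorem 1

Let $\pi_f$ be the orthogonal projection onto $\mathcal U$ in $L^2(f)$. Let $\kappa(f)$ be the minimum of $\|\pi_fv\|_f$ over $v\in\mathcal V$ with $\|v\|_f=1$. We first show that

$$\Gamma(f)\ge1/\kappa(f),\quad\text{with equality if }\|v_\xi\|_f>0\text{ for all }\xi\neq0. \tag{13}$$

The linear version of this identity is standard in the theory of Petrov–Galerkin methods [15]. Note that (3) says that $e=p-y$ is orthogonal to $\mathcal U$.

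If $\kappa=1$, the inequality follows by taking $w'=w$. Otherwise, let $v=v_\xi$ attain $\kappa$, and put $u=\pi_fv$. For small $\epsilon$, take $p=y+\epsilon(v-u)$ on the support of $f$ and $p=y$ elsewhere, and let $w'=w+\epsilon(1-\kappa^2)\xi$. The numerator in (5) is $\epsilon\sqrt{1-\kappa^2}$ and the denominator is $\epsilon\kappa\sqrt{1-\kappa^2}+o(\epsilon)$. This gives the inequality.

For the equality we may assume $\kappa>0$. The difference $\Delta=y(\cdot,w')-y$ equals $v_{w'-w}+o(|w'-w|)$, uniformly on the support of $f$. Under the stated condition, $\|\pi_f\Delta\|_f\ge(\kappa-o(1))\|\Delta\|_f$. The sine of the angle between $\Delta$ and any $e\perp\mathcal U$ is then at least $\kappa-o(1)$. Hence $\|e-\Delta\|_f\ge(\kappa-o(1))\|e\|_f$, which proves (13).

Equality holds in a rigid network. Indeed, if $v_\xi$ vanishes on an open set $O$, Definition 2 with $O'=O$ gives $\xi\in\Pi$, and regularity of the base points gives $\xi=0$.

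*Sufficiency.* If (7) holds, then $\mathcal U=\{M^Tv:v\in\mathcal V\}$. Since $M+M^T$ is positive definite on the compact closure of $Y$, taking $t>0$ small shows that $\theta_Y<1$. Approximating $v$ by $tM^Tv$ gives $\|v-\pi_fv\|_f\le\theta_Y\|v\|_f$ for every $f$ supported in $Y$. By (13),

$$\Gamma_Y\le(1-\theta_Y^2)^{-1/2}. \tag{14}$$

*Necessity.* The next lemma does not require rigidity.

*Lemma 1:* Suppose that $\Gamma_Y=(1-\theta^2)^{-1/2}$ with $0\le\theta<1$. Then for each $v\in\mathcal V$ there is $u\in\mathcal U$ such that

$$|u(x)-v(x)|\le\theta\,|v(x)|\quad\text{for all }x\in Y. \tag{15}$$

In particular, an SSB rule does not stall.

*Proof:* Regard $\mathcal U$ as a space of functions on $Y$, and put

$$q(u,x)=|u(x)-v(x)|^2-\theta^2|v(x)|^2,\qquad F(\mu)=\inf_{u\in\mathcal U}\int q(u,x)\,d\mu(x).$$

By (13), $F\le0$ at every density supported in $Y$.

Let $Z\subset Y$ be a finite set on which no nonzero $u$ vanishes identically. If a probability measure $\mu$ on $Z$ gives positive mass to every point, then $\int q\,d\mu$ is a quadratic function of $u$ with positive definite leading part. Its minimum is continuous in its coefficients, so approximating $\mu$ by densities gives $F(\mu)\le0$. Since $F$ is finite and concave, the same holds for every probability measure on $Z$.

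The function $q$ is convex in $u$, and its maximum over $Z$ is coercive. The minimax theorem gives

$$\min_u\max_{x\in Z}q(u,x)=\max_\mu F(\mu)\le0.$$

The sets $\{u:\max_Zq\le0\}$ are thus nonempty and compact, and they decrease as $Z$ grows. Any element of their intersection satisfies (15).

Finally, given $x_i$, $t_i>0$, and $\xi$, choose $Y$ containing the $x_i$, and $u_\eta$ satisfying (15) for $v_\xi$. Then

$$\eta^T\sum_it_iU(x_i)J(x_i)\xi=\sum_it_i\,u_\eta(x_i)^Tv_\xi(x_i)\ge(1-\theta)\sum_it_i|v_\xi(x_i)|^2,$$

which excludes (9). ■

Now let the rule be SSB. By Lemma 1 and Theorem 2, whose proof is independent of this appendix, (7) holds with $P$ and $M$ invertible. Fix $Y$, and let $\theta$ be as in Lemma 1. For $x\in Y$ and $a\ne0$, the set

$$I(x,a)=\{t\in\mathbb R:\ |tM(x)^Ta-a|\le\theta|a|\}$$

is compact and convex. We show that any two of these sets meet.

Apply Definition 2 with $O,O'\subset Y$. Given nonzero $a_1,a_2$, choose $\zeta$ with $J(x_i)\zeta=a_i$ for $i=1,2$. Put $\xi=\xi_0+\epsilon\zeta$, so that $v_\xi(x_i)=\epsilon a_i$. For small $\epsilon>0$, Step 2 of Appendix B shows that the only elements of $\mathcal V$ vanishing at all the zeros of $v_\xi$ in $Y$ are the multiples of $v_\xi$.

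The function $u$ given by (15) for $v_\xi$ vanishes at those zeros and belongs to $M^T\mathcal V$. Hence $u=tM^Tv_\xi$ for some $t$, and (15) gives $t\in I(x_1,a_1)\cap I(x_2,a_2)$.

The pairs $(x_1,x_2)$ so obtained are dense in $Y\times Y$. Since $M$ is continuous and invertible, the corresponding values of $t$ are locally bounded, and the conclusion extends to all pairs.

Compact intervals that meet pairwise have a common point. Thus a single $t$ satisfies $\|I-tM(x)\|\le\theta<1$ throughout $Y$. It follows that $\theta_Y\le\theta$, and that $t(M+M^T)$ is positive definite on $Y$.

Any two points of $X$ lie in a common $Y$, so $M+M^T$ is definite with the same sign everywhere. Replacing $(P,M)$ by $(-P,-M)$ if necessary proves (7). The inequality $\theta_Y\le\theta$ and (14) prove (8).

## Appendix B
## Proof of Theorem 2

We use the following result of Shiffman [12, Th. 3], also stated in [13, Th. 5.6].

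*Let $\Omega$ be a connected open subset of a real projective space of dimension at least two. Let $\mathcal L_0$ be an open set of lines that meet $\Omega$ and together cover it. If a continuous injective map $\Phi$ from $\Omega$ to the same projective space takes $\ell\cap\Omega$ into a line for each $\ell\in\mathcal L_0$, then $\Phi$ is the restriction of a projective linear transformation.*

Call $x$ a *regular zero* of $v_\xi$ if $v_\xi(x)=0$ and the derivative of $v_\xi$ at $x$ has rank $m$. For finite $Z\subset X$, let

$$V(Z)=\bigcap_{x\in Z}\ker J(x),\qquad V^*(Z)=\bigcap_{x\in Z}\ker U(x)^T.$$

*Step 1: Two consequences of not stalling.* The square matrix $\sum_{x\in Z}U(x)J(x)$ has kernel $V(Z)$, and the kernel of its transpose contains $V^*(Z)$. Therefore

$$\dim V^*(Z)\le\dim V(Z). \tag{16}$$

Next, fix $\xi$. The convex cone generated by the vectors $U(x)J(x)\xi$ is not all of $\mathbb R^n$. Otherwise, the negative of a nonzero generator would be a positive combination of generators, giving (9). The cone therefore lies in a closed half-space, so some $\eta\ne0$ satisfies

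$$u_\eta(x)^Tv_\xi(x)\ge0\quad\text{for all }x\in X. \tag{17}$$

Arbitrarily near a regular zero, $v_\xi$ points in every direction of $\mathbb R^m$. By (17) and continuity, $u_\eta$ vanishes at every regular zero of $v_\xi$.

*Step 2: The zeros determine $\xi$.* Take $\Pi$ and $x_1,\dots,x_k$ from Definition 2. By the implicit function theorem, each plane $\Pi'$ in a small open neighborhood $\mathcal L$ of $\Pi$ has regular base points $x_i'$ near the $x_i$. Since rank is lower semicontinuous,

$$V(\{x_1',\dots,x_k'\})=\Pi'. \tag{18}$$

Let $\xi,\xi'$ be any basis of $\Pi'$. Each $x_i'$ is a regular zero of $v_\xi$. The map $(v_\xi,v_{\xi'})$ is open near $x_1'$, so arbitrarily near $x_1'$ there is another regular zero of $v_\xi$ at which $v_{\xi'}\ne0$. Adding it to the $x_i'$ gives a finite set $Z_\xi\subset O\cup O'$ of regular zeros of $v_\xi$ with

$$V(Z_\xi)=\mathbb R\xi. \tag{19}$$

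*Step 3: A map that preserves lines.* The planes in $\mathcal L$ form an open set of projective lines, and $n\ge2m+2\ge4$. Let $\Omega$ be a connected open neighborhood of the projective point $[\xi_0]$ covered by these lines.

For $[\xi]\in\Omega$, consider the vectors $\eta$ for which $u_\eta$ vanishes at all the regular zeros of $v_\xi$. They form a subspace, which is nonzero by Step 1 and has dimension at most one by (16) and (19). Call this projective point $\Phi[\xi]$. The map $\Phi$ has three properties.

1) It is continuous. If $\xi_j\to\xi$, every regular zero of $v_\xi$ is a limit of regular zeros of the $v_{\xi_j}$. Since $U$ is continuous, every limit point of $\Phi[\xi_j]$ equals $\Phi[\xi]$.
2) It is injective. If $[\xi]\ne[\xi']$, then $V(Z_\xi\cup Z_{\xi'})=\{0\}$. By (16), no nonzero $\eta$ represents both images.
3) It takes each line $\Pi'\in\mathcal L$ into a line. Indeed, the image lies in $V^*(\{x_1',\dots,x_k'\})$, which has dimension at most two by (16) and (18).

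By Shiffman's theorem, $\Phi[\xi]=[Q\xi]$ on $\Omega$ for some invertible matrix $Q$.

If $x$ is near one of the $x_i$, then $\ker J(x)$ contains a nonempty relatively open set of vectors $\xi$ near $\xi_0$, because $J$ has constant rank. For each of them, $x$ is a regular zero of $v_\xi$, so $U(x)^TQ\xi=0$. By linearity and (16),

$$Q\ker J(x)=\ker U(x)^T. \tag{20}$$

Thus, for any $O$ and $O'$, a single matrix $Q$ satisfies (20) on a nonempty open subset of each.

*Step 4: One matrix serves for all inputs.* Suppose that $Q$ and $Q'$ both satisfy (20) on a nonempty open set $O$. Then $T=Q^{-1}Q'$ preserves $\ker J(x)$ for $x\in O$. Apply Step 2 with $O'=O$. By (18), $T$ preserves every plane in an open family. Each vector near $\xi_0$ spans the intersection of two such planes, and is therefore an eigenvector. Hence $T$ is scalar.

Fix $Q$ satisfying (20) on some nonempty open set $O_1$, and apply Step 3 to $O_1$ and an arbitrary $O'$. The resulting matrix is a multiple of $Q$. So $Q$ satisfies (20) on a dense subset of $X$.

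On that subset, the columns of $Q^TU(x)$ are orthogonal to $\ker J(x)$, that is,

$$Q^TU=J^TM,\qquad M=(JJ^T)^{-1}JQ^TU.$$

By continuity, this holds on all of $X$. Finally, (16) gives $\operatorname{rank}U(x)\ge m$, so $M(x)$ is invertible. Taking $P=(Q^T)^{-1}$ completes the proof.

## Appendix C
## Proof of Theorem 3

We begin with a lemma. Arithmetic conditions on the weights are a familiar device in the identifiability theory of sigmoidal networks [16], [17].

*Lemma 2:* For any input dimension, if condition 1) of Theorem 3 holds, then the components of $x,z^1,\dots,z^K$ satisfy no nontrivial polynomial identity on any nonempty open set.

*Proof:* We use induction on $K$, the case $K=0$ being clear. By analyticity, an identity on an open set holds everywhere. Write it as

$$\sum_\nu x^\nu F_\nu(z^1(x))=0,$$

where the later layers are regarded as functions of $z^1$. Each $F_\nu$ is real analytic on the whole space of that variable.

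Outside countably many hyperplanes, a direction $e$ makes the entries of $\omega=W_1e$ rationally independent. Along a line $x_0+te$,

$$z_j^1=\operatorname{sgn}(\omega_j)\frac{1-g_j}{1+g_j},\qquad g_j=c_j\exp(-2|\omega_j|t),\quad c_j>0.$$

Expand each $F_\nu$ in powers of $g$ around $g=0$. For large $t$, the identity becomes an absolutely convergent series whose terms are polynomials in $t$, of bounded degree, times $\exp(-2t\sum_jk_j|\omega_j|)$, with integers $k_j\ge0$.

These decay rates are distinct, and only finitely many lie below any bound. A nonzero term with the smallest rate would dominate as $t\to\infty$. So all the polynomials vanish.

Evaluating them at $t=0$ gives $\sum_\nu x_0^\nu F_\nu(z)=0$ for $z$ near $\operatorname{sgn}\omega$, and hence for all $z$. Since $x_0$ is arbitrary, every $F_\nu$ vanishes. The induction hypothesis, applied to the network with input $z^1$, finishes the proof. ■

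A variation $\xi$ of the weights changes $o$ by

$$J_o\xi=\delta W_{K+1}z^K+\delta b_{K+1}+\sum_j\alpha_j\bigl(1-(z_j^K)^2\bigr)\,\delta a_j^K. \tag{21}$$

Here $\delta a^K$ has the same form one layer down, ending with $\delta a^1=\delta W_1x+\delta b_1$. Thus $\delta a^K$ is a polynomial in $x,z^1,\dots,z^{K-1}$.

If (21) vanishes on an open set, Lemma 2 allows us to compare powers of $z^K$. Since $\alpha_j\ne0$, we get $\delta a^K=0$, $\delta W_{K+1}=0$, and $\delta b_{K+1}=0$. Descending through the layers with condition 2), we obtain

$$J_o\xi=0\text{ on a nonempty open set}\ \Longrightarrow\ \xi=0. \tag{22}$$

*Choice of coordinates.* Since $S(x)$ is smooth and invertible, we may check Definition 2 for $J_o$. Choose a line meeting $O$ and $O'$ whose direction $e$ makes the entries of $W_1e$ rationally independent. As $N\ge2m+2$, this line lies in an affine subspace $\Lambda$ of codimension $2m+1$.

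Take affine coordinates $x=(t,\lambda)$, with $\lambda\in\mathbb R^{2m+1}$ and $\Lambda=\{\lambda=0\}$. This changes the first-layer parameters linearly and invertibly. The network restricted to $\Lambda$ satisfies conditions 1) and 2), so Lemma 2 and (22) apply to it.

Let $\Xi$ denote a variation of the first-layer weights that multiply $\lambda$. Its effect on $o$ is $B(t,\lambda)\,\Xi\lambda$, where $B=\partial o/\partial a^1$. All the other parameters belong to the restricted network. By (22), the variations $\Xi$ are the only ones whose effect vanishes on a nonempty open subset of $\Lambda$.

The matrix $B(t,0)$ is a polynomial in the hidden outputs. By Lemma 2, polynomial identities in its entries remain true when these outputs are treated as free variables. We may then set $z^2=\dots=z^K=0$, which gives

$$B=A\operatorname{diag}(s),\qquad A=W_{K+1}\cdots W_2, \tag{23}$$

with the slopes $s_j=1-(z_j^1)^2$ varying freely in $(0,1)$.

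*Choice of the plane.* By condition 3), the first $m+1$ columns of $A$ satisfy a relation $\sum_{j\le m+1}\gamma_jA_j=0$, unique up to scale, with every $\gamma_j\ne0$. Identify $\lambda$ linearly with a point $(q,q')$ of the hyperplane

$$\Bigl\{(q,q')\in\mathbb R^{m+1}\times\mathbb R^{m+1}:\ \sum_jq_j=q_1'\Bigr\}. \tag{24}$$

Define $(\Xi_0\lambda)_j=\gamma_jq_j$ and $(\Xi_1\lambda)_j=\gamma_jq_j'$ for $j\le m+1$, with all the remaining rows zero. Let $\Pi$ be the span of $\Xi_0$ and $\Xi_1$. The effects of both variations vanish exactly where

$$E(t,\lambda)\lambda=0,\qquad E=\begin{pmatrix}B\Xi_0\\B\Xi_1\end{pmatrix}\in\mathbb R^{2m\times(2m+1)}. \tag{25}$$

Put $\sigma=(1/s_1,\dots,1/s_{m+1})$ and $\bar\sigma=\sum_j\sigma_j$. Under (23), $E\lambda=0$ means that both $q$ and $q'$ are multiples of $\sigma$. By (24), the kernel of $E$ is then spanned by

$$\lambda(\sigma)=(\sigma_1\sigma,\ \bar\sigma\sigma). \tag{26}$$

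As $\sigma$ varies, these vectors span the hyperplane (24). Indeed, if linear forms $l,l'$ satisfy $\sigma_1l(\sigma)+\bar\sigma l'(\sigma)=0$, then $(l,l')$ is a multiple of $(\bar\sigma,-\sigma_1)$, which is the equation of that hyperplane.

Let $\nu(t)$ be the vector of signed maximal minors of $E(t,0)$. It is a polynomial in the hidden outputs, and it is nonzero under (23). By Lemma 2, $\nu(t)\neq0$ on a dense open subset of $\Lambda$. At each such $t$, the point $(t,0)$ is a regular base point of $\Pi$, and $\nu(t)$ spans $\ker E(t,0)$.

*The base points determine the plane.* Suppose that the effect of a variation vanishes at all the regular base points in $O$. It vanishes on an open subset of $\Lambda$, so the variation is some $\Xi$.

Fix $(t,0)\in O$ with $\nu(t)\ne0$. By the implicit function theorem, the equation $E(t,\epsilon\omega)\omega=0$ has solutions $\omega(\epsilon)\to\nu(t)$ as $\epsilon\to0$. For small $\epsilon$, the points $(t,\epsilon\omega(\epsilon))$ are regular base points in $O$. Evaluating the effect of $\Xi$ there, dividing by $\epsilon$, and letting $\epsilon\to0$, we get

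$$B(t,0)\,\Xi\,\nu(t)=0.$$

This holds on an open set of $t$, so it remains true under (23):

$$\sum_js_j\,(\Xi\lambda(\sigma))_j\,A_j=0. \tag{27}$$

For $j>m+1$, the slope $s_j$ can be varied with $\sigma$ fixed, and $A_j\ne0$. So $(\Xi\lambda(\sigma))_j=0$. The remaining terms give

$$(\Xi\lambda(\sigma))_j=\gamma_j\sigma_j\tau(\sigma),\qquad j\le m+1, \tag{28}$$

for some function $\tau$. The left sides are quadratic forms in $\sigma$. Comparing $j=1$ and $j=2$ shows that $\sigma_1$ divides the first of them, so $\tau$ is a linear form and (28) is a polynomial identity.

By (26), the left sides vanish when $\sigma_1=\bar\sigma=0$. Hence $\tau$ vanishes on that subspace, and $\tau=c_0\sigma_1+c_1\bar\sigma$. Since the vectors $\lambda(\sigma)$ span (24), it follows that $\Xi=c_0\Xi_0+c_1\Xi_1$.

The common kernel at the regular base points in $O$ is therefore $\Pi$, and by finite dimensionality, finitely many of them suffice.

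Finally, $z^K$ is analytic and nonconstant on $\Lambda$. We can add regular base points $x_1\in O\cap\Lambda$ and $x_2\in O'\cap\Lambda$ with $z^K(x_1)\ne z^K(x_2)$. The output weights and biases change $o(x_1)$ and $o(x_2)$ independently, which is condition 2) of Definition 2.

## Appendix D
## Proof of Theorem 4

Let $\mathcal V_o$ be the space of the functions (21), and write $z=z^K$. By Theorems 2 and 3, $U=PJ_o^TSM$. Thus the invertible matrix $G(x)=(M^TS)^{-1}$ satisfies $G\,\mathcal U=\mathcal V_o$.

By (12), $\mathcal U$ contains all constant vectors and their products with each $z_j$. For any column $g$ of $G$, the functions $g$, $z_1g$, and $z_2g$ therefore belong to $\mathcal V_o$.

By Lemma 2, each element of $\mathcal V_o$ has a unique expression as a polynomial in the inputs and hidden outputs. By (21), none of its monomials contains two different $z_j$. Applying this to $z_1g$ and $z_2g$ shows that $g$ involves no $z_j$ at all. The coefficients of $z_j^2$ in (21) then force $\delta a^K=0$, so $g$ is constant. Hence $M_0=SM$ is constant, which proves the first assertion.

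For feedback alignment, $\mathcal U$ contains $(1-z_j^2)\beta_j$. If the rule does not stall, then $(1-z_j^2)G\beta_j\in\mathcal V_o$. Comparing the coefficients of $z_j^2$ shows that $G\beta_j$ is a multiple of $\alpha_j$. Therefore

$$(\beta_1,\dots,\beta_r)=M_0^TW_{K+1}D$$

for some diagonal matrix $D$. A scalar can be moved between $M_0$ and $D$, so these matrices form a semialgebraic set of dimension at most $m^2+r-1$. This is less than $mr$ when $m\ge2$ and $r\ge m+2$. The rule thus stalls for almost every feedback matrix, and by Lemma 1 it is not SSB.
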